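# Limits of Parameter Selection in Modified Histogram Estimates under ϕ-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parameters of a modified histogram can be chosen from the data so that the expected $L_1$ error is at most a constant multiple of the best error, plus a vanishing term. We determine the ϕ-divergences for which such a guarantee, uniform over all densities, remains possible. Let $\phi$ be a normalized convex function of subexponential growth, not affine near 1, and put $\psi(t)=\phi(t)/t$. With one univariate reference density and at most $n^a$ quantile cells, $0<a<1$, the number of cells can be so selected if and only if $\phi(0)$ is finite, $\phi$ satisfies a two-sided doubling condition at 1, and $\psi(t^2)=\mathrm O(\psi(t))$. In particular, $\phi$ cannot grow faster than $t$ times a power of $\log t$. If any density estimate may be returned, the last condition becomes $\psi(t\psi(t))=\mathrm O(\psi(t))$, which admits the growth $t\exp\sqrt{\log t}$ but still excludes the $\chi^2$-divergence. The positive results extend to multivariate models with polynomial shatter coefficients, provided the references are mutually comparable (for selection) or dominated by a multiple of one of them (for estimation).

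**Index Terms** — Modified histogram estimate, ϕ-divergence, oracle inequality, lower bound, shatter coefficient.

**AMS Classification:** 62G05, 62G07.

## 1 Introduction

Many of the criteria by which a density estimate is judged are ϕ-divergences (Liese and Vajda [1]). For several of them, one empty cell is enough to put an ordinary histogram at infinite distance from the target. The *modified histogram* of Barron [2] and Barron, Györfi and van der Meulen [3] avoids this by adding a fictitious observation to each cell.

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$, with density $f$, distribution $\mu$ and empirical measure $\mu_n$.

- Take a *reference density* $g$, with probability measure $\nu_g$;
- Take a partition $P=\{A_1,\dots,A_\ell\}$ with $\ell\ge2$ and $\nu_g(A_j)=1/\ell$, and write $A(x)$ for the cell containing $x$;
- With $\theta=(g,P)$, put
$$f_{n,\theta}(x)=\frac{n\mu_n(A(x))+1}{n/\ell+1}\,g(x).$$

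Consistency is studied in [3] for the information divergence, by Györfi, Liese, Vajda and van der Meulen [4] for the $\chi^2$-divergence, and by Berlinet, Vajda and van der Meulen [5] for more general divergences. Berlinet and Brunel [6] choose $\ell$ by Kullback-Leibler cross-validation. Berlinet, Biau and Rouvière [7] choose $g$ and $P$ together by the combinatorial method of Devroye and Lugosi [8], and obtain an $L_1$ oracle inequality with leading constant 3. They ask, following a referee, whether the method extends to general ϕ-divergences, and point to the dual representations of Keziou [9] as a possible tool.

Answers are known for particular losses. Baraud, Birgé and Sart [10], and recently Compton and Li [11], treat the Hellinger distance. Baraud [12] treats several losses, including the Kullback-Leibler divergence under assumptions on the model, and Yang [13] combines estimates under that divergence. Bousquet, Kane and Moran [14] find the optimal total variation constants for finite families of densities and raise the divergence question in that setting. Lower bounds for such families are free to design the candidates. Here the candidates are prescribed, and they are computed from the sample.

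To our knowledge, the divergences under which a modified histogram can be selected have not been characterized. Our main result is a lower bound which shows that the theory of [7] cannot be carried beyond the growth $t\log^\beta t$, even when only the number of cells is to be chosen. A dual version of the combinatorial method shows that our necessary conditions are also sufficient. We further show that estimates which need not be modified histograms reach strictly further, and we find their exact range. Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2 Parameter selection in ϕ-divergence

### 2.1 The oracle inequality

Throughout, $\phi:(0,\infty)\to\mathbb R$ is convex, vanishes at 1, and is not affine on any neighborhood of 1. Adding a multiple of $t-1$ does not change the divergence between two densities. We may therefore assume that the one-sided derivatives at 1 are $-\kappa$ and $\kappa$ for some $\kappa\ge0$, so that $\phi\ge0$. We also assume that $\phi(t)\le e^{\mathrm o(t)}$ as $t\to\infty$. This makes accidentally empty cells negligible, and is used only in the lower bounds.

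The function $\psi(t)=\phi(t)/t$ is nondecreasing on $[1,\infty)$. Define $\phi(0)$ and $\psi(\infty)$ as limits, and put
$$\delta(x,y)=y\,\phi(x/y),\qquad D(f,q)=\int\delta(f,q),$$
with $\delta(x,0)=x\psi(\infty)$ and $\delta(0,0)=0$.

As in [7], let $\mathcal G$ be a class of reference densities and $\mathcal P$ a family of partitions with at most $r$ cells, both possibly depending on $n$. Let $\Theta$ be the set of pairs $(g,P)\in\mathcal G\times\mathcal P$ for which $P$ has at least two cells, all of equal $\nu_g$-measure. Suprema and choices over $\Theta$ are assumed measurable, as they can be when $\Theta$ is countable.

We say that density estimates $\hat f_n$, possibly randomized, *satisfy an oracle inequality* if there are $C<\infty$ and $\varepsilon_n\to0$ such that, for all large $n$,
$$\mathbf E\,D(f,\hat f_n)\le C\inf_{\theta\in\Theta}\mathbf E\,D(f,f_{n,\theta})+\varepsilon_n\qquad\text{for every density }f.\tag{1}$$
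A *selection rule* is an estimate of the form $\hat f_n=f_{n,\hat\theta}$, where $\hat\theta\in\Theta$ depends on the data.

Three conditions will appear:

- **(A)** $\phi(0)<\infty$, and $\phi(1-2u)=\mathrm O(\phi(1+u))$ as $u\to0$ from either side;
- **(S)** $\psi(t^2)=\mathrm O(\psi(t))$ as $t\to\infty$;
- **(E)** $\psi(t\psi(t))=\mathrm O(\psi(t))$ as $t\to\infty$.

Under (A), condition (S) implies (E), and also implies $\psi(t)=\mathrm O(\log^\beta t)$ for some $\beta$ (Lemma 4.1).

### 2.2 Lower bounds

In the *basic model*, $d=1$, there is one fixed reference density $g$, and $\mathcal P$ consists of the partitions by the quantiles of $g$ of orders $j/\ell$, for $2\le\ell\le r$. The only parameter is $\ell$, and we write $f_{n,\ell}$ for the estimate.

**Theorem 2.1** *Consider the basic model, with any $g$, and with $r\to\infty$ and $r/n\to0$.*

*(i) If some density estimates satisfy (1), then (A) and (E) hold.*

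*(ii) If some selection rule satisfies (1), then (A) and (S) hold. If in addition $\psi(t)\sim c\log^\beta t$ with $c,\beta>0$, then $C\ge2^\beta/8$.*

The example behind (ii) is a block of mass slightly wider than the narrowest available cell. Every grid either spreads mass outside the block or cuts a thin sliver off one of its ends. On such a sliver the estimate is too small by a large factor $s$. The target may also be concentrated within the sliver, by a factor $t$, at a scale which the sample cannot see. A rule which cuts off the wrong end pays $\psi(st)$ per unit of sliver mass, whereas the oracle pays only about $\psi(s)+\psi(t)$.

### 2.3 Matching upper bounds

The $n$th shatter coefficient of a class of sets is the largest number of traces that it leaves on $n$ points. Following [7], let $\mathbf S_{\mathcal P}(n)$ be that of the cells of the partitions in $\mathcal P$, and $\mathbf S_{\mathcal D}(n)$ that of
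$$\mathcal D=\Big\{\{(x,z)\in\mathbb R^d\times(0,\infty):\alpha zg(x)>g'(x)\}:\ \alpha>0,\ g,g'\in\mathcal G\Big\}.$$
Put
$$\rho_n=\sqrt{\frac{\log\mathbf S_{\mathcal D}(n)+r\log\big(n\,\mathbf S_{\mathcal P}(n)\big)}{n}}.$$

Let $\phi'$ be the right derivative of $\phi$, except that $\phi'(1)=0$. Let $\mathcal C$ be a family of positive integrable functions on a set $\mathcal X$, with bounded ratios. For $q,q'\in\mathcal C$, define
$$u=\frac{1+\sqrt{q'/q}}2,\qquad \Lambda_n(q,q')=\int_{\mathcal X}\phi'(u)\,\mathrm d\mu_n-\int_{\mathcal X}\big(u\phi'(u)-\phi(u)\big)q,$$
and put $\Delta(q)=\sup_{q'\in\mathcal C}\Lambda_n(q,q')$. We select any $\hat q\in\mathcal C$ such that
$$\Delta(\hat q)<\inf_{q\in\mathcal C}\Delta(q)+\frac1n.\tag{2}$$
The choice $u=q'/q$ would give the minimum dual divergence estimate of Keziou [9] and Broniatowski and Keziou [15]. We move $u$ towards 1 in order to control targets which lie outside the model.

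**Theorem 2.2** *Let $n\ge2$ and $B\ge1$, and assume (A).*

*(i) Suppose that (S) holds and that $g\le Bg'$ for all $g,g'\in\mathcal G$. Then rule (2), applied to $\{f_{n,\theta}:\theta\in\Theta\}$ on the set where the references are positive, satisfies*
$$\mathbf E\,D(f,f_{n,\hat\theta})\le C\Big\{\inf_{\theta\in\Theta}\mathbf E\,D(f,f_{n,\theta})+\psi(Brn)\,\rho_n\Big\}$$
*for every $f$, where $C$ depends only on $\phi$.*

*(ii) Suppose that (E) holds and that some $g_0\in\mathcal G$ satisfies $g\le Bg_0$ for all $g\in\mathcal G$. Then, for each $\gamma\in(0,1]$, there is a density estimate $\hat f_n$ such that*
$$\mathbf E\,D(f,\hat f_n)\le C\Big\{\inf_{\theta\in\Theta}\mathbf E\,D(f,f_{n,\theta})+(Brn)^{2\gamma}\rho_n\Big\}$$
*for every $f$, where $C$ depends only on $\phi$ and $\gamma$.*

No observations are held out, and no lower bound on the cell probabilities is required. We do not claim that the constants or the additive terms are optimal.

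In the basic model, $B=1$, $\mathbf S_{\mathcal D}(n)\le n+1$ and $\mathbf S_{\mathcal P}(n)\le(n+1)^2$. Taking $\gamma$ small in (ii), we obtain the following characterization.

**Corollary 2.1** *Consider the basic model with $r=\lfloor n^a\rfloor$, $0<a<1$. Some selection rule satisfies (1) if and only if (A) and (S) hold. Some density estimates satisfy (1) if and only if (A) and (E) hold.*

## 3 Examples

### 3.1 Divergences

We work in the setting of Corollary 2.1. The local part of (A) holds whenever $\phi(1+u)$ is of exact order $|u|^p$ for some $p\ge1$.

**Power divergences.** Take $\phi''(t)=t^{\alpha-2}$. For $0<\alpha\le1$, which covers the squared Hellinger distance and the Kullback-Leibler divergence, selection is possible. For $\alpha\le0$ we have $\phi(0)=\infty$. For $\alpha>1$, the ratio in (E) is of order $t^{(\alpha-1)^2}$. In these last two cases no estimate satisfies (1). Thus the $\chi^2$-consistency proved in [4] has no counterpart of the form (1).

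**Logarithmic growth.** Take $\phi'(t)=\log^\beta(1+t)-\log^\beta2$ with $\beta>0$, so that $\psi(t)\sim\log^\beta t$. Selection is possible for every $\beta$, but the leading constant must grow at least exponentially in $\beta$.

**Intermediate growth.** Take $\phi'(t)=\exp(\log^\beta(1+t))-\exp(\log^\beta2)$ with $0<\beta<1$, so that $\psi(t)\sim\exp(\log^\beta t)$. Condition (S) always fails. Since $(y+y^\beta)^\beta-y^\beta\sim\beta y^{2\beta-1}$, condition (E) holds exactly when $\beta\le1/2$. For these values, some estimate performs within a constant factor of the best modified histogram, up to a vanishing term, although no data-based choice of $\ell$ does.

### 3.2 Reference densities

Polynomial bounds on $\mathbf S_{\mathcal D}$ and $\mathbf S_{\mathcal P}$ for the following models are given in [7, Section 3]. We again take $r=\lfloor n^a\rfloor$.

**Exponential families and series.** In a univariate exponential family whose exponents are bounded in absolute value by $M$, the references are comparable with $B=e^{4M}$. Mixtures of $k$ fixed densities with weights at least $1/n$ are comparable with $B=n$. In both cases, with quantile partitions, rule (2) selects $g$ and $P$ together and satisfies (1) under (A) and (S).

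**Multinormal references.** Suppose that the means are bounded and that the covariance eigenvalues lie in a compact subset of $(0,\infty)$. After one sufficiently wide normal density is added to $\mathcal G$, Theorem 2.2 (ii) applies to the grid partitions of [7]. Part (i) does not apply, because the ratios of the references are unbounded.

**Incomparable references.** The comparability assumption cannot simply be deleted from part (i). Let $g_1$ and $g_2$ be uniform on $[0,2]$ and $[1,3]$. Under either density, the whole sample falls in $[1,2]$ with positive probability, and it then has the same conditional law. If $\psi$ is unbounded, every selection rule therefore has infinite risk at $f=g_1$ or at $f=g_2$. The oracle risk is finite at both.

## 4 Proofs

We write $\lesssim$ for an inequality up to a factor depending only on $\phi$, and on $\gamma$ or $K$ where these occur.

### 4.1 Proof of Theorem 2.1

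We begin with some consequences of the three conditions.

**Lemma 4.1** *Assume (A). Then $\phi>0$ on $[0,\infty)\setminus\{1\}$. Condition (S) implies (E), and implies $\psi(t)=\mathrm O(\log^\beta t)$ for some $\beta$. If (E) holds, then for all $\gamma,K>0$,*
$$\psi(st)\lesssim\psi(t)+s^\gamma\qquad\text{for } s,t\ge1,\tag{3}$$
$$\phi(x)\lesssim\phi(y)\qquad\text{for } x,y\ge0\text{ with }|x-1|\le K|y-1|.\tag{4}$$

**Proof of Lemma 4.1** If $\phi$ had a second zero, it would vanish on a one-sided neighborhood of 1. By (A) it would then vanish on a full neighborhood, which is excluded.

Under (S), $\psi(2^{2^j})$ grows at most geometrically in $j$, which gives the logarithmic bound. Hence $1\le t\psi(t)\le t^2$ for large $t$, and (E) follows.

Inequality (3) is trivial when $\psi$ is bounded. Otherwise, choose $t_0>1$ and $K_0$ such that $\psi(t_0)\ge1$ and $\psi(t\psi(t))\le K_0\psi(t)$ for $t\ge t_0$. Monotonicity and induction give $\psi(t\psi(t)^j)\le K_0^j\psi(t)$ for $t\ge t_0$. Given $s,t\ge1$, choose $t'\ge\max(t,t_0)$ with
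$$\psi(t')=\max\{\psi(t),\psi(t_0),s^\gamma\}.$$
For $j=\lceil1/\gamma\rceil$ we have $st\le t'\psi(t')^j$. Thus $\psi(st)\le K_0^j\psi(t')$, which proves (3).

For (4), fix $j$ with $2^j\ge K$. If $y=1+u$ is close enough to 1, then $x$ lies between $1+(-2)^ju$ and $1+(-2)^{j+1}u$, and it suffices to iterate (A). If $y\ge2$, then $\phi(x)\le\phi(0)+\phi((K+1)y)\lesssim\phi(y)$ by (3). For the remaining $y$, $\phi(y)$ is bounded away from zero and $\phi(x)$ is bounded. ■

We may suppose that $g$ is uniform on $[0,1]$. Indeed, let $G$ be its distribution function, restrict attention to targets $(f\circ G)g$, and replace each $X_i$ by $G(X_i)$. This transformation is almost surely invertible and maps modified histograms to modified histograms. An arbitrary estimate $q$ becomes $(q/g)\circ G^{-1}$, with any missing mass placed on $[1,2]$. All divergences are preserved.

The next lemma hides a perturbation at a very fine scale. This device is familiar from total variation lower bounds; see Chan, Diakonikolas, Servedio and Sun [16], and [14].

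**Lemma 4.2** *Let $f_0$ be a density on $[0,1]$ which equals $b>0$ on an interval $I$, and let $Y\ge0$ be a two-valued random variable with mean $b$. Put*
$$\bar D(q)=\int_I\mathbf E_Y\,\delta(Y,q(x))\,\mathrm dx+\int_{I^c}\delta(f_0,q).$$
*Suppose that (1) holds at $n$, and that $I$ lies in one cell of the partition into $\ell\le r$ cells. Then, with $\mathbf E_0$ denoting expectation under $f_0$,*
$$\mathbf E_0\bar D(\hat f_n)\le C\,\mathbf E_0\bar D(f_{n,\ell})+\varepsilon_n.$$

**Proof of Lemma 4.2** Cut $I$ into $N$ equal intervals and regard each as a circle. On each circle, place the two values of $Y$ on complementary arcs whose relative lengths are their probabilities. Rotate the circles independently and uniformly, and keep $f_0$ outside $I$. This defines a random density $f_\omega$.

For every $\omega$, the cell probabilities are those of $f_0$, and $f_{n,\ell}$ is constant on $I$. Its risk under $f_\omega$ is therefore exactly $\mathbf E_0\bar D(f_{n,\ell})$.

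The risk of $\hat f_n$, averaged over $\omega$, equals
$$\int\mathbf E_\omega\Big\{\delta\big(f_\omega(x),\hat f_n(x;x_1,\dots,x_n)\big)\prod_{i=1}^nf_\omega(x_i)\Big\}\,\mathrm dx\,\mathrm dx_1\cdots\mathrm dx_n,$$
with a further average if $\hat f_n$ is randomized. Fix distinct points $x,x_1,\dots,x_n$. For large $N$, the values of $f_\omega$ at these points are independent. Moreover, $\mathbf E_\omega f_\omega(x_i)=f_0(x_i)$, and $f_\omega(x)$ has the law of $Y$ when $x\in I$. By Fatou's lemma, the lower limit of the averaged risk as $N\to\infty$ is at least $\mathbf E_0\bar D(\hat f_n)$. Applying (1) to each $f_\omega$ completes the proof. ■

**Proof of (i).** We first show that every positive two-valued $Y$ with mean $b$ satisfies
$$b\,\mathbf E\,\phi(Y/b)\le2C\,\mathbf E\,\phi(Y).\tag{5}$$
Take an even $k\ge4$ such that $b_k=1+2(1-b)/(k-2)>0$. Let $f_0$ equal $b$ on $I=(0,1/k]$, $b_k$ on $(1/k,1/2]$, and 1 on $(1/2,1]$. Each half of $[0,1]$ then has probability $1/2$.

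For fixed $\ell$, the value of $f_{n,\ell}$ on a cell of probability $p>0$ lies in $[1/n,\ell]$ and converges almost surely to $\ell p$. By Hoeffding's inequality, it is below $\ell p/2$ with exponentially small probability. Since $\phi$ is subexponential, on that cell
$$\mathbf E_0\,\delta(y,f_{n,\ell})\to\delta(y,\ell p)\qquad\text{for each }y>0.\tag{6}$$
Taking $\ell=k$ in (1) shows that $\mathbf E_0D(f_0,\hat f_n)\to0$.

For a density $q$, let $v=\frac12\int|f_0-q|$. Jensen's inequality on $\{f_0>q\}$ and on its complement gives
$$D(f_0,q)\ge v\{\psi(1+v)+\phi(1-v)\}.$$
The right side is positive and nondecreasing for $v>0$. Hence $\int|\hat f_n-f_0|\to0$ in probability, and Fatou's lemma yields $\liminf\mathbf E_0\bar D(\hat f_n)\ge b\,\mathbf E\phi(Y/b)/k$. Lemma 4.2 with $\ell=2$, together with (6), now gives
$$b\,\mathbf E\phi(Y/b)\le C\Big\{\mathbf E\phi(Y)+\frac{k-2}2\,\phi(b_k)\Big\}.$$
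As $k\to\infty$, the last term in braces tends to $\kappa|1-b|\le\phi(b)\le\mathbf E\phi(Y)$. This proves (5), which we now apply to suitable variables $Y$.

*Behavior at 0.* Fix $b>\max(1,2C)$, and let $Y$ be uniform on $\{y,2b-y\}$ with $0<y<1$. Since $\phi(y/b)\ge\phi(y)$, inequality (5) gives $(b/2-C)\phi(y)\le C\phi(2b-y)$. Thus $\phi(0)<\infty$. By continuity, (5) extends to variables which may take the value 0.

*Behavior at 1.* Put $M(v)=\max\{\phi(1+v),\phi(1-v)\}$, and let $|u|\le1/4$. First let $Y$ equal $1+u$ with probability $1/4$, and $1-u$ otherwise. Then $b\in[7/8,9/8]$ and $(1+u)/b=1+3u/(2b)$. Using both signs of $u$ in (5), we get
$$\tfrac7{32}M(4|u|/3)\le2C\,M(|u|).$$
Next let $Y$ be uniform on $\{1,1+u\}$. Then $Y/b=1\pm u/(2b)$, so that
$$\tfrac7{16}M(|u|/3)\le C\phi(1+u).$$
Since $(4/3)^7>6$, seven applications of the first inequality and one of the second give $M(2|u|)=\mathrm O(\phi(1+u))$. This proves (A).

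*Behavior at infinity.* For $s,t\ge1$, let $Y=t$ with probability $1/(st)$, and $Y=0$ otherwise. Then $b=1/s$, and (5) gives
$$\psi(st)\le2C\{\psi(t)+\phi(0)s\}.$$
Take $s=\max\{1,\psi(t)\}$. Since $\psi(t)\ge\psi(2)>0$ for $t\ge2$, condition (E) follows.

**Proof of (ii).** By (i), conditions (A) and (E) hold. Rescale the line by the factor $r$. The reference is now uniform on $[0,r]$, and the cells are the intervals $((j-1)w,jw]$ of width $w=r/\ell\ge1$.

Fix $\tau\in(1,2)$ and $\lambda\in(\tau-1,1)$. Let $\eta>0$ be small and independent of $n$, and put $t=2/\eta$. Let $f_0$ be uniform on $J=(1,2+2\eta]$, with height $b=1/(1+2\eta)$. The two ends of this block are
$$I_1=(1,1+\eta/2],\qquad I_2=(2+3\eta/2,2+2\eta].$$
Let $Y=bt$ with probability $1/t$, and $Y=0$ otherwise. Write $\bar D_1$ and $\bar D_2$ for the functionals of Lemma 4.2 associated with $I_1$ and $I_2$. With $H=\psi(t)+\phi(0)$, we have $\mathbf E\,\delta(Y,b)\le H$.

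*Each end has a good grid.* Take $\ell_1=r$ and $\ell_2=\lfloor r/(1+\eta)\rfloor$. For large $n$, the interval $I_i$ lies in the second cell of the grid $\ell_i$. The cells which miss $J$ receive total mass at most $r/n\to0$. Arguing as for (6), we get $\mathbf E_0\bar D_i(f_{n,\ell_i})\to\bar D_i(q_i)$, where
$$q_1=b\,\mathbf 1_{(1,2]}+2\eta b\,\mathbf 1_{(2,3]},\qquad q_2=\frac{\eta b}{1+\eta}\,\mathbf 1_{(0,1+\eta]}+b\,\mathbf 1_{(1+\eta,2+2\eta]}.$$
The contributions to $\bar D_i(q_i)$ come from $I_i$, from the opposite sliver of $J$, and from $J^c$. In that order,
$$\bar D_1(q_1)\le\tfrac\eta2H+2\eta\,\psi\big(\tfrac1{2\eta}\big)+2\eta\,\phi(0)\le\tfrac52\eta H,$$
$$\bar D_2(q_2)\le\tfrac\eta2H+\eta\,\psi\big(\tfrac{1+\eta}{\eta}\big)+\eta\,\phi(0)\le\tfrac32\eta H.$$
Lemma 4.2 therefore implies
$$\limsup_{n\to\infty}\mathbf E_0\big\{\bar D_1(\hat f_n)+\bar D_2(\hat f_n)\big\}\le4C\eta H.\tag{7}$$

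*No grid serves both ends.* The mass which $f_{n,\ell}$ gives to a cell differs from the empirical mass of that cell by at most $r/n$. By the Glivenko-Cantelli theorem, with probability tending to one, every cell of every grid receives a mass within $\eta$ of its $f_0$-probability. On this event there are three cases.

- If $w\le1+\eta/2$, the third cell contains $I_2$ and has probability at most $2\eta$. Hence $f_{n,\ell}\le3\eta$ on $I_2$.
- If $1+\eta/2<w\le1+\eta^\lambda$, the first cell contains $I_1$ and has probability at most $\eta^\lambda$. Hence $f_{n,\ell}\le2\eta^\lambda$ on $I_1$.
- If $w>1+\eta^\lambda$, the first cell has probability at least $b\eta^\lambda$, and at least a third of its length lies outside $J$. Hence $f_{n,\ell}$ gives $J^c$ a mass of at least $(b\eta^\lambda-\eta)/3\ge\eta^\lambda/6$.

For small $\eta$ and $0<y\le3\eta^\lambda$, we have $\mathbf E\,\delta(Y,y)\ge b\,\psi(bt/y)\ge b\,\psi(t^\tau)$. So $\bar D_1+\bar D_2$ is at least $\eta b\,\psi(t^\tau)/2$ in the first two cases, and at least $\phi(0)\eta^\lambda/6$ in the third. This holds for all $\ell$ simultaneously, and hence for the selected one. By (7),
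$$\min\Big\{\frac{\eta b}2\,\psi(t^\tau),\ \frac{\phi(0)}6\,\eta^\lambda\Big\}\le4C\eta H.$$
By (3), $H=\mathrm O(t^\gamma)$ for every $\gamma>0$. The second term of the minimum thus exceeds the right side when $\eta$ is small. We conclude that, for all large $t$,
$$\psi(t^\tau)\le8C\,(1+4/t)\,\{\psi(t)+\phi(0)\}.$$
Two applications with $\tau=\sqrt2$ give (S). If $\psi(t)\sim c\log^\beta t$, we obtain $\tau^\beta\le8C$, and we let $\tau\uparrow2$. ■

### 4.2 Proof of Theorem 2.2

The proof rests on a pointwise inequality for the tangent lines used in (2).

**Lemma 4.3** *Assume (A) and (S). For $s>0$, put $u=(1+\sqrt s)/2$ and $L(x)=\phi(u)+\phi'(u)(x-u)$. There are positive constants $K_1,K_2$, depending only on $\phi$, such that*
$$L(x)\le\phi(x)\le K_1L(x)+K_2\,\delta(x,s)\qquad\text{for all }x\ge0.$$

**Proof of Lemma 4.3** The first inequality is convexity. Write $L^+$ and $L^-$ for the positive and negative parts of $L(x)$. Since $L^+=L(x)+L^-$, it suffices to prove that
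$$L^-\lesssim\delta(x,s)\qquad\text{and}\qquad\phi(x)\lesssim L^++\delta(x,s).\tag{8}$$
This is trivial for $s=1$.

*Case $s\le16$, $s\ne1$.* Put $\lambda=|s-1|$. The point $u$ lies between 1 and $s$, and $\lambda/10\le|u-1|\le\lambda/2$.

If $|x-s|\le\lambda/2$, then $L(x)\ge\phi(u)$ and $|x-1|\le15|u-1|$. So (8) follows from (4).

Otherwise, put $z=(x-s)/16$, so that $|z|>\lambda/32$. By convexity, $\phi(1+z)\le\delta(x,s)/16$. Since $|x-1|\le48|z|$, inequality (4) gives $\phi(x)\lesssim\delta(x,s)$. Next, $0\le|\phi'(u)|\lambda/2\le L(s)\le\phi(s)$, whence
$$L^-\le|\phi'(u)|\,|x-s|\le32|z|\,\phi(s)/\lambda.$$
With $z_0=\lambda\operatorname{sign}(z)/32$, inequality (4) and convexity give
$$\phi(s)\lesssim\phi(1+z_0)\le\frac{\lambda}{32|z|}\,\phi(1+z).$$
Thus $L^-\lesssim\delta(x,s)$.

*Case $s>16$.* Here $2<u\le\sqrt s\le s/4$ and $s\le u^4$. Convexity, (3) and (S) give
$$\psi(u)\le\phi'(u),\qquad u\phi'(u)\le\phi(2u)\lesssim s,\qquad\psi(s^2)\lesssim\psi(u).$$

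If $x\le s/2$, then $\delta(x,s)\ge s\phi(1/2)$ and $L(x)\ge x\psi(u)-u\phi'(u)$. Also, $\phi(x)\le\phi(0)+x\psi(s)\lesssim s+x\psi(u)$. These three bounds give (8).

If $x>s/2$, then $u<x/2$, so $L(x)\ge x\psi(u)/2\ge0$. For $x\le s^2$ we get $\phi(x)\le x\psi(s^2)\lesssim L(x)$. For $x>s^2$ we have $x\le(x/s)^2$, and (S) gives $\phi(x)\lesssim x\psi(x/s)=\delta(x,s)$. ■

**Lemma 4.4** *Assume (A) and (S). Suppose that $q'\le Rq$ for all $q,q'$ in the possibly random family $\mathcal C$, where $R\ge2$. Let $W$ be an upper bound for $|\mu_n-\mu|$ on all the sets $\{x\in\mathcal X:q'>cq\}$ with $c>0$ and $q,q'\in\mathcal C$. Then, with integrals taken over $\mathcal X$, rule (2) satisfies*
$$D(f,\hat q)\lesssim D(f,q')+\psi(R)W+1/n\qquad\text{for every }q'\in\mathcal C.$$

**Proof of Lemma 4.4** Define $\Lambda$ like $\Lambda_n$, with $\mu$ in place of $\mu_n$. Apply Lemma 4.3 with $x=f/q$ and $s=q'/q$, multiply by $q$, and integrate. This gives
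$$\Lambda(q,q')\le D(f,q)\le K_1\Lambda(q,q')+K_2D(f,q').\tag{9}$$

The function $\phi'(u)$ is nondecreasing in $q'/q$. Its values lie between $\phi'(1/2)$ and $\phi'(R)\le2\psi(2R)\lesssim\psi(R)$. Its upper level sets, and $\mathcal X$ itself, are sets $\{q'>cq\}$ or monotone limits of such sets. Integrating over the levels gives $\xi:=\sup|\Lambda_n-\Lambda|\lesssim\psi(R)W$. Finally,
$$\Lambda(\hat q,q')\le\Delta(\hat q)+\xi\le\Delta(q')+\xi+1/n\le D(f,q')+2\xi+1/n,$$
and we substitute this in (9). ■

We next bound the shatter coefficients, by the argument of [7, Section 5.1]. Let $\mathcal Q$ be the nonrandom class of all functions
$$g\sum_{j=1}^\ell\frac{\ell(N_j+1)}{n+\ell}\,\mathbf 1_{A_j},\qquad(g,P)\in\Theta,\quad N_j\in\{0,\dots,n\},$$
together with $g_0$ in case (ii). Let $\mathcal A$ be the class of sets $\{q>cq'\}$ with $q,q'\in\mathcal Q$ and $c>0$.

On $n$ given points $x_i$, the step function which multiplies $g$ takes at most $2\{(n+1)\mathbf S_{\mathcal P}(n)\}^r$ different vectors of values. Fix two such vectors $(h_i)$ and $(h'_i)$. The inequality $q(x_i)>cq'(x_i)$ then says that $(x_i,h_i/h_i')$ belongs to the set of $\mathcal D$ with parameters $1/c,g,g'$. Therefore
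$$\mathbf S_{\mathcal A}(n)\le4\,\mathbf S_{\mathcal D}(n)\{(n+1)\mathbf S_{\mathcal P}(n)\}^{2r}.$$

For any class $\mathcal B$ of sets and independent random signs $\sigma_i$, the Vapnik-Chervonenkis inequality [8, Chapter 3] gives
$$\mathbf E\sup_{A\in\mathcal B}|\mu_n(A)-\mu(A)|+\mathbf E\sup_{A\in\mathcal B}\Big|\frac1n\sum_{i=1}^n\sigma_i\mathbf 1_A(X_i)\Big|\lesssim\sqrt{\frac{\log(2\mathbf S_{\mathcal B}(n))}n}.\tag{10}$$
The right side is $\lesssim\rho_n$ whenever $\mathbf S_{\mathcal B}(n)\le\mathbf S_{\mathcal A}(n)^8$.

Put $R=Brn$. Let $\mathcal X=\{g>0\}$ in case (i), where this set does not depend on $g$, and $\mathcal X=\{g_0>0\}$ in case (ii). All candidates and all our estimates vanish off $\mathcal X$, so they incur the same loss there. Taking $C\ge1$, we may restrict all integrals to $\mathcal X$.

**Proof of (i).** Since $g/n\le f_{n,\theta}\le rg$, the ratio of any two candidates is at most $R$. Apply Lemma 4.4 with $W=\sup_{\mathcal A}|\mu_n-\mu|$, take expectations, and use (10).

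**Proof of (ii).** We first select a candidate under a bounded divergence. We then add a small amount of mass where another candidate is much larger.

Let $\tilde{\mathcal Q}$ consist of the functions $\max(q,g_0/n)$ with $q\in\mathcal Q$. Their ratios are at most $R$. Let $\tilde{\mathcal A}$ be the class of sets $\{q>cq'\}$ with $q,q'\in\tilde{\mathcal Q}$ and $c>0$. Each such set has the form $(A_1\cap A_2)\cup(A_3\cap A_4)$ with $A_j\in\mathcal A$. By (10), $W=\sup_{\tilde{\mathcal A}}|\mu_n-\mu|$ satisfies $\mathbf EW\lesssim\rho_n$.

Put $\mathcal C=\{\max(f_{n,\theta},g_0/n):\theta\in\Theta\}$. Convexity and homogeneity give
$$\delta(x,y+y')\le\delta(x,y)+\phi(0)y',\tag{11}$$
so taking the maximum increases each divergence by at most $\phi(0)/n$.

*Step 1: a pilot estimate.* Let $\phi_0(t)=\phi(t)$ for $t\le1$ and $\phi_0(t)=t\phi(1/t)$ for $t\ge1$. This function is convex; write $\delta_0$ and $D_0$ for the associated quantities. By (4), $\phi_0$ is comparable to $\phi$ on $[0,2]$. Since $\phi_0(t)/t\le\phi(0)$ for $t\ge1$, it satisfies (A) and (S), and $\phi_0\lesssim\phi$ everywhere. Rule (2) for $\phi_0$ thus gives $\hat q\in\mathcal C$ with
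$$D_0(f,\hat q)\lesssim D(f,q)+W+1/n\qquad\text{for all }q\in\mathcal C.\tag{12}$$
For $q\in\mathcal C$, put
$$k_q=q\,\mathbf 1_{[q>2\hat q]},\qquad m_q=\int k_q,\qquad v_q=(k_q/\hat q)^\gamma.$$
For every positive function $p$ and every $q\in\mathcal C$,
$$\mu\{f>2p\}\lesssim D_0(f,p),\qquad m_q\lesssim D_0(f,q)+D_0(f,\hat q).\tag{13}$$
The first bound holds because $\delta_0(f,p)\ge f\phi(1/2)$ where $f>2p$. For the second, consider a point where $q>2\hat q$. If $f\le3q/4$, then $\delta_0(f,q)\ge q\phi(3/4)$. Otherwise, $\delta_0(f,\hat q)\ge\frac34q\phi(2/3)$.

*Step 2: a uniform deviation bound.* Let $\mathcal V$ be the convex hull of the functions $(q/q')^\gamma\mathbf 1_{[q>2q']}$ with $q,q'\in\tilde{\mathcal Q}$, extended by zero off $\mathcal X$. We claim that
$$W'=\sup_{v,v'\in\mathcal V}\Big|\int\frac v{1+v'}\,\mathrm d(\mu_n-\mu)\Big|\quad\text{satisfies}\quad\mathbf EW'\lesssim R^{2\gamma}\rho_n.\tag{14}$$
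Every $v\in\mathcal V$ is an integral of indicators of sets of $\tilde{\mathcal A}$, with total weight at most $R^\gamma$. Also, $\mathbf 1_A/(1+v')=\mathbf 1_A-h(\mathbf 1_Av')$, where $h(y)=y/(1+y)$. Hence
$$W'\le R^\gamma\Big\{W+\sup_{A\in\tilde{\mathcal A},\,v'\in\mathcal V}\Big|\int h(\mathbf 1_Av')\,\mathrm d(\mu_n-\mu)\Big|\Big\}.$$
The contraction principle [17, Theorem 4.12] states that composition with a 1-Lipschitz function vanishing at 0 at most doubles the expected supremum of the absolute Rademacher averages. After symmetrization and contraction, the last supremum has expectation at most
$$4R^\gamma\,\mathbf E\sup_{A,A'\in\tilde{\mathcal A}}\Big|\frac1n\sum_{i=1}^n\sigma_i\mathbf 1_{A\cap A'}(X_i)\Big|.$$
So (14) follows from (10).

*Step 3: the correction.* We use a penalized form of the gradient condition for mixture likelihoods (Lindsay [18]). For a finitely supported probability $\pi$ on $\mathcal C$, let $k_\pi,m_\pi,v_\pi$ be the $\pi$-averages of $k_q,m_q,v_q$. Choose $\pi$ to maximize, up to $1/n^2$, the bounded functional
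$$F(\pi)=\int\log(1+v_\pi)\,\mathrm d\mu_n-3m_\pi.$$
Our estimate is $\hat f_n=p/Z$, where $p=\hat q+k_\pi$ and $Z=\int p$.

Fix $q\in\mathcal C$ and put $\mathcal E=D(f,q)+W+W'+R^{2\gamma}/n$. On the segment from $\pi$ to the point mass at $q$, the second derivative of $F$ is at least $-R^{2\gamma}$. A step of length $1/n$ therefore shows that the first derivative at $\pi$ is at most $2R^{2\gamma}/n$. Replacing $\mu_n$ by $\mu$ in this derivative, we obtain
$$\int\frac{fv_q}{1+v_\pi}+3m_\pi\le\int\frac{fv_\pi}{1+v_\pi}+3m_q+2W'+\frac{2R^{2\gamma}}n.$$
Since $\hat qv_\pi\le k_\pi$, the integral on the right is at most $\mu\{f>2\hat q\}+2m_\pi$. By (12) and (13), it follows that
$$\int\frac{fv_q}{1+v_\pi}+m_\pi\lesssim\mathcal E.\tag{15}$$

*Step 4: the risk.* By (11) applied to $\phi_0$, together with (12) and (15), we have $D_0(f,p)\lesssim\mathcal E$. This bounds the contribution of $\{f\le2p\}$ to $D(f,p)$. By (13), it also bounds $\mu\{f>2p\}$.

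Concavity of $y\mapsto y^\gamma$ gives $(p/\hat q)^\gamma\ge\max(1,v_\pi)\ge(1+v_\pi)/2$. Hence $s=\max(1,q/p)$ satisfies $s^\gamma\le2+2v_q/(1+v_\pi)$. On $\{f>2p\}$, apply (3) with this $s$ and with $t=\max(1,f/q)$ to get
$$\delta(f,p)=f\psi(f/p)\lesssim\delta(f,q)+f+\frac{fv_q}{1+v_\pi}.$$
Integrating over this set and using (15), we conclude that $D(f,p)\lesssim\mathcal E$.

It remains to normalize. We have $1\le Z\le1+1/n+m_\pi\le3$, so $|Zx-1|\le4\max(|x-1|,Z-1)$ for all $x\ge0$. By (4) and convexity, $\phi(Zx)\lesssim\phi(x)+\phi(Z)\lesssim\phi(x)+Z-1$. Therefore
$$D(f,\hat f_n)\lesssim D(f,p)+Z-1\lesssim\mathcal E.$$
Take $q=\max(f_{n,\theta},g_0/n)$, take expectations using (11) and (14), and minimize over $\theta$. ■
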